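# On the denominators of dyadic fractional packings of $T$-joins

Claude

*Autonomous unpublished manuscript*

**Abstract**

Take a graph $G=(V,E)$ and a nonempty even set $T$ of vertices. Abdi, Cornuéjols and Palion showed that some maximum fractional packing of $T$-joins has a power of two as a common denominator. We show that this power of two can be taken to be $O(|E|^2\log^3|T|)$. With arbitrary nonnegative integer capacities, it can be taken to be $O(\min\{|E|,|T|^2\}\,|T|^2\log^3|T|)$, whatever the size of the capacities. We also show that every bridgeless cubic graph on $n$ vertices has a nonempty list of $O(n^2\log^3 n)$ perfect matchings that covers all edges equally often.

## 1 Introduction

Take a graph $G=(V,E)$ and a nonempty set $T\subseteq V$ of *terminals*, with $|T|$ even. A *$T$-join* is a set of edges whose odd-degree vertices are precisely the terminals. A set $U\subseteq V$ is *$T$-odd* if $|U\cap T|$ is odd, and its cut $\delta(U)$ is then a *$T$-cut*. For capacities $w\in\mathbb Z_{\ge0}^E$, the fractional packing problem for $T$-joins is

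$$(D)\qquad \begin{array}{lll}\max & \mathbf 1^\top y\\ \text{s.t.} & \sum(y_J: e\in J)\le w_e & \forall e\in E\\ & y_J\ge 0 & \forall J\text{ a $T$-join.}\end{array}$$

By the theorem of Edmonds and Johnson [8] and blocking duality, the optimal value of $(D)$ is the minimum capacity of a $T$-cut.

How fractional must an optimal solution be? An example of Seymour shows that halves do not suffice, while his generalized Fulkerson conjecture would imply that quarters do [16]. Quarters are known to suffice when the optimal value is two [2], and the planar case of the generalized Fulkerson conjecture follows from a recent theorem of Jiang, Ma and Shi [11]. For arbitrary graphs, Abdi, Cornuéjols and Palion [3] proved that $(D)$ has a *dyadic* optimal solution, that is, a $\frac1k$-integral one for some power of two $k$.

How large is $k$? The proof in [3] rests on the density of the dyadic rationals, and gives no estimate. The general theory of dyadic linear programming [1] bounds the exponent $\log_2k$, rather than $k$, by a polynomial in the size of the linear system. Lovász's theorem on the matching lattice [12] and its refinement by Silina [17] give small denominators, but allow negative coefficients. We know of no polynomial bound on $k$ in the literature.

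We prove the following bound, which is nearly quadratic for unit capacities. Logarithms are natural, and all implied constants are absolute.

**Theorem 1.1.** *There is a constant $C$ with the following property. Take a graph $G=(V,E)$, a set $T\subseteq V$ of even size $t\ge2$, and $w\in\mathbb Z_{\ge0}^E$. Suppose the minimum capacity $\tau$ of a $T$-cut is positive. Then $(D)$ has a $\frac1k$-integral optimal solution for every multiple $k$ of $4$ such that*
$$k\ \ge\ C\cdot\min\{|E|,t^2\}\cdot t\cdot\min\{\tau,t\}\cdot\log^3t .$$

Choosing $k$ to be a power of two recovers the theorem of [3], with a denominator that is $O(|E|\,t^2\log^3t)$ and also $O(t^4\log^3t)$. If $w=\mathbf 1$, then every terminal has degree at least $\tau$, so $t\tau\le2|E|$ and the denominator is $O(|E|^2\log^3t)$.

Theorem 1.1 is deduced from a statement on *$r$-graphs*. These are the loopless $r$-regular graphs, with $r\geq 1$ and parallel edges allowed, in which $|\delta(U)|\ge r$ whenever $|U|$ is odd.

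**Theorem 1.2.** *There is a constant $C'$ with the following property. Take an $r$-graph with $n$ vertices and $m$ pairs of adjacent vertices. For every even $j\ge C'mn\min\{r,n\}\log^3n$, there is a list of $jr$ perfect matchings that covers each edge exactly $j$ times.*

Bridgeless cubic graphs are $3$-graphs, so they have uniform covers by $O(n^2\log^3n)$ perfect matchings. The generalized Fulkerson conjecture asks for $j=2$. We do not obtain a bound that is independent of $n$.

The idea is to set aside a small reserve of perfect matchings that can absorb the error made in rounding any fractional solution. The obstructions to this are integer-valued functions on perfect matchings that are almost linear without being linear. We exclude them with the theory of bricks and braces, and then build the reserve with the geometry of numbers.

## 2 Matching lattice and the reverse Minkowski theorem

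We first draw one consequence from each of these two theories. We then combine them to prove Theorem 1.2 for connected graphs whose minimum odd cuts are all trivial. Here a cut $\delta(U)$ is *odd* if $|U|$ is odd, and *trivial* if one of its sides is a single vertex.

**The matching lattice.** We identify edge sets with their incidence vectors. Write $\operatorname{lin}(G)$, $\operatorname{cone}(G)$ and $L(G)$ for the sets of real, nonnegative and integer combinations of the perfect matchings of $G$. A vector $x\in\mathbb R^E$ is *regular of degree $r$* if $x(\delta(v))=r$ for every vertex $v$. By Edmonds' theorem [7], $x\in\operatorname{cone}(G)$ exactly when $x$ is nonnegative, is regular of some degree $r$, and has value at least $r$ on every odd cut. The last condition is redundant for bipartite graphs.

A connected graph with at least two vertices is *matching covered* if each edge lies in a perfect matching. A cut $\delta(U)$ of such a graph is *tight* if it meets each perfect matching exactly once. Shrinking either side of a tight cut gives a matching covered graph, called a *contraction*. The perfect matchings of $G$ are the unions of perfect matchings of the two contractions that use the same edge of the cut. Hence a vector lies in $\operatorname{cone}(G)$ if its restrictions lie in the cones of both contractions.

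A matching covered graph with no nontrivial tight cut is a *brace* if it is bipartite, and a *brick* otherwise. Repeated contraction of nontrivial tight cuts decomposes $G$ into bricks and braces. The number $b(G)$ of bricks does not depend on the decomposition, and it is zero exactly when $G$ is bipartite [9, 12]. We use the following known results.

**Theorem 2.1.** *Let $G=(V,E)$ be matching covered.*

1. ([9]) *$\dim\operatorname{lin}(G)=|E|-|V|+2-b(G)$. In particular, if $b(G)\le1$, then $\operatorname{lin}(G)$ consists of all regular vectors.*
2. ([12]) *If $x\in\operatorname{lin}(G)$ is integral, then $2x\in L(G)$.*
3. ([13], §4.1) *If $G$ is bipartite and $a,a'$ lie on opposite sides, then $G-a-a'$ has a perfect matching.*
4. ([6, 13]) *If $G$ is a brick or a brace other than $K_2$, $C_4$, $K_4$, the triangular prism and the Petersen graph, then it has an edge $e$ such that $G\setminus e$ is matching covered and $b(G\setminus e)=b(G)$.*
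5. ([14]) *If $G$ is a brick, then some spanning subgraph with at most $4|V|$ edges is a brick.*

For bricks, (4) is the theorem of de Carvalho, Lucchesi and Murty. In a brace, any edge parallel to another one will do. A simple brace on at least six vertices has minimum degree at least three, so there the last ear of a bipartite ear decomposition is a suitable edge. For (5), Norine and Thomas show that a minimal brick has at most $\frac52|V|-7$ edges if $|V|\ge10$. Smaller minimal bricks satisfy (5) because they are simple.

**Lemma 2.2.** *Let $G$ and $e$ be as in Theorem 2.1 (4), where $G$ has at most $n$ vertices. If $B,B'$ are perfect matchings containing $e$, then $B-B'=\sum_M\alpha_MM$, where $M$ ranges over the perfect matchings of $G\setminus e$, the $\alpha_M$ are real, and $\sum_M|\alpha_M|\le16n+6$.*

*Proof.* Let $e=uv$ and $H:=G\setminus e$.

**Claim 1.** *Some $q\in\mathbb Z_{\ge0}^{E(H)}$ has degree $3$ at $u$ and $v$, and degree $2$ at every other vertex.*

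*Proof of Claim.* Let $\tilde H$ be the bipartite graph on $V\times\{0,1\}$ with edges $(a,0)(a',1)$ and $(a',0)(a,1)$ for each edge $aa'$ of $H$. Perfect matchings of $H$ lift to $\tilde H$, so every component of $\tilde H$ is matching covered. Either $H$ is non-bipartite or $G$ is bipartite, and in both cases $H$ has a walk of odd length from $u$ to $v$. Thus $(u,0)$ and $(v,1)$ lie in the same component.

Pick edges $(u,0)(u',1)$ and $(v',0)(v,1)$. By Theorem 2.1 (3), the graph $\tilde H-(u',1)-(v',0)$ has a perfect matching. Adding the two edges gives a multiset of edges that covers $(u,0)$ and $(v,1)$ twice, and every other vertex once. Let $q$ be its projection to $H$. $\diamondsuit$

Let $x:=B-e+q$ and $x':=B'-e+q$. Both are nonnegative and regular of degree $3$, so they lie in $\operatorname{lin}(H)$ by Theorem 2.1 (1). They therefore have value $3$ on every tight cut of $H$. Fix a decomposition of $H$ into braces and at most one brick. The restrictions of $x$ and $x'$ to each piece are nonnegative and regular of degree $3$.

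**Claim 2.** *There is a sum $s$ of at most $4n$ perfect matchings of $H$ such that $x+2s$ and $x'+2s$ lie in $\operatorname{cone}(H)$.*

*Proof of Claim.* If $H$ is bipartite, take $s=0$. Otherwise let $K$ be the brick of the decomposition, and let $K'$ be a spanning brick of $K$ with at most $4n$ edges. Choose perfect matchings of $K'$ that form a basis of $\operatorname{lin}(K')$. Extend each to a perfect matching of $H$, and let $s$ be their sum.

Take a nontrivial odd cut of $K$. Define the *slack* of a regular vector as its value on this cut minus its degree. The slack is linear, and it is even and nonnegative on perfect matchings. As the cut is not tight in $K'$, some member of the basis has positive slack. Hence $s$ has slack at least $2$, while $x$ and $x'$ have slack at least $-3$.

So the restrictions of $x+2s$ and $x'+2s$ to $K$ lie in $\operatorname{cone}(K)$. Their restrictions to the braces are nonnegative and regular, and the claim follows. $\diamondsuit$

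The two vectors of Claim 2 have degree at most $8n+3$, and their difference is $B-B'$. $\square$

Call a function on the perfect matchings of $G$ *linear* if it is the restriction of a linear map on $\mathbb R^E$.

**Lemma 2.3.** *Let $G=(V,E)$ be matching covered, with at most $n$ vertices. Fix a norm on $\mathbb R^\ell$ in which every nonzero integral vector has length at least $1$. Let $f$ map the perfect matchings of $G$ to $\mathbb Z^\ell$. Suppose that some linear map $\theta:\mathbb R^E\to\mathbb R^\ell$ satisfies*
$$\|f(M)-\theta(M)\|\le\frac1{50n}\qquad\text{for every perfect matching }M.$$
*Then $f$ is linear.*

*Proof.* We keep $n$ fixed and use induction on $|V|+|E|$.

Suppose first that $G$ has a nontrivial tight cut, with contractions $G_1,G_2$. For a perfect matching $M$ of $G$, write $M^i$ for its restriction to $G_i$. For each edge $e$ of the cut, fix a perfect matching $N_e$ of $G$ containing $e$.

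If $P$ is a perfect matching of $G_1$ whose cut edge is $e$, put $\iota_1(P):=P\cup N_e^2$. This map is linear, since $\iota_1(P)=P+\sum_e P_e(N_e^2-e)$, where the sum is over the cut. Define $\iota_2$ symmetrically. By the induction hypothesis, applied with $\theta\circ\iota_i$, both functions $f\circ\iota_i$ are linear.

If $M$ is a perfect matching of $G$ with cut edge $e$, then $M+N_e=\iota_1(M^1)+\iota_2(M^2)$. So the integral vector
$$f(M)+f(N_e)-f(\iota_1(M^1))-f(\iota_2(M^2))$$
has length at most $\frac4{50n}$, and must vanish. Its last three terms are linear functions of $M$, so $f$ is linear.

We may now assume that $G$ is a brick or a brace. In each of the five exceptional graphs of Theorem 2.1 (4), the perfect matchings are linearly independent, so every function is linear. Otherwise, take the edge $e$ given there. By induction, a linear map $\varphi$ on $\mathbb R^{E-e}$ agrees with $f$ on the perfect matchings of $G\setminus e$.

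Let $B,B'$ be perfect matchings containing $e$, and take $\alpha$ from Lemma 2.2. Then
$$f(B)-f(B')-\varphi(B-B')=(f-\theta)(B)-(f-\theta)(B')-\sum_M\alpha_M(f-\theta)(M).$$
By Theorem 2.1 (2), we have $2(B-B')\in L(G\setminus e)$, so the left side lies in $\frac12\mathbb Z^\ell$. The right side has length at most $\frac{16n+8}{50n}<\frac12$. Both sides are therefore zero.

Hence $f(B)-\varphi(B-e)$ is the same for all perfect matchings $B$ containing $e$. Taking this common value as $\varphi(e)$ extends $\varphi$ to a linear map that agrees with $f$ everywhere. $\square$

**The reverse Minkowski theorem.** Our lattices need not have full rank. The determinant and the dual $\Lambda^*$ of a lattice $\Lambda$ are taken within its linear span, and the zero lattice has determinant $1$. The next result is due to Regev and Stephens-Davidowitz.

**Theorem 2.4** ([15])**.** *Let $\Gamma$ be a lattice of rank $N\geq1$, all of whose sublattices have determinant at least $1$. Put $\sigma:=10(\log N+2)$. Then $\sum_{v\in\Gamma}e^{-\pi\sigma^2\|v\|_2^2}\le\frac32$.*

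We combine it with the Gaussian tail argument of Banaszczyk [5].

**Corollary 2.5.** *Let $\Lambda\subseteq\mathbb R^p$ be a lattice and let $\eta>0$. Suppose that $\det\Sigma\ge\eta^{\operatorname{rank}\Sigma}$ for every sublattice $\Sigma$ of $\Lambda^*$. Then every point in the span of $\Lambda$ is within $\ell_\infty$-distance $O(\eta^{-1}\log^{3/2}(2p))$ of $\Lambda$.*

*Proof.* We may assume that $\Lambda$ has rank $N\ge1$. Put $s:=\sigma/\eta$, $g(y):=e^{-\pi\|y\|_2^2/s^2}$ and $c:=s^N/\det\Lambda$. For every $x$ in the span of $\Lambda$, Poisson summation and Theorem 2.4, applied to $\eta^{-1}\Lambda^*$, give
$$\sum_{y\in\Lambda+x}g(y)=c\sum_{v\in\Lambda^*}e^{-\pi s^2\|v\|_2^2}\cos(2\pi v^\top x)\in\left[\tfrac c2,\tfrac{3c}2\right].$$

Put $\xi:=s\sqrt{\log(7p)/\pi}$. Let $a$ be the orthogonal projection of one of the $2p$ signed coordinate vectors onto the span. If $a^\top y\ge\xi$, then $\|y-\xi a\|_2^2\le\|y\|_2^2-\xi^2$, so $g(y)\le g(y-\xi a)/(7p)$. Thus the points of $\Lambda+x$ with $\|y\|_\infty\ge\xi$ contribute at most $2p\cdot\frac1{7p}\cdot\frac{3c}2<\frac c2$ to the sum. So some $y\in\Lambda+x$ has $\|y\|_\infty<\xi$. $\square$

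**The base case.** For a list $\Phi=(M_1,\dots,M_p)$ of perfect matchings, with repetitions allowed, let
$$\Lambda(\Phi):=\Big\{\gamma\in\mathbb Z^p:\sum_i\gamma_iM_i=0\Big\}.$$
The covering radius of such a lattice controls the existence of nonnegative integral representations, as in the work of Aliev and Henk [4]. Our task is to find a short list for which this radius is small. The proof uses sublattices of least normalized determinant, a device from the reduction theory of Grayson [10].

**Lemma 2.6.** *Let $G$ be a simple matching covered graph with $n$ vertices and $m$ edges, and put $\eta:=\frac1{150n}$. There is a list $\Phi$ of $O(m\log n)$ perfect matchings such that*

1. *$\Phi$ generates $L(G)$;*
2. *every perfect matching is a real combination of $\Phi$ whose coefficient vector has Euclidean norm at most $1$;*
3. *$\det\Sigma\ge\eta^{\operatorname{rank}\Sigma}$ for every sublattice $\Sigma$ of $\Lambda(\Phi)^*$.*

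*Proof.* Let $d:=\dim\operatorname{lin}(G)$, so $d\le m\le n^2$. Choose $d$ coordinates that determine the vectors of $\operatorname{lin}(G)$, and write $a_M\in\{0,1\}^d$ for the restriction of $M$ to them. For the current list $\Phi$, of length $p$, let $A$ be the $d\times p$ matrix with columns $a_{M_i}$.

Start with $d$ linearly independent perfect matchings. By Hadamard's inequality, they generate a sublattice of $L(G)$ of index at most $d^{d/2}$. Appending a perfect matching outside the current sublattice at least halves the index. So (1) holds after $O(d\log n)$ additions.

Next, while some $M$ has $a_M^\top(AA^\top)^{-1}a_M>1$, append it. Each addition more than doubles $\det(AA^\top)$, which lies between $1$ and $p^d$. So this process stops with $p=O(d\log n)$. At that point
$$a_M^\top(AA^\top)^{-1}a_M\le1\qquad\text{for every perfect matching }M,$$
which is equivalent to (2). Further additions preserve (1) and (2).

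It remains to achieve (3). The lattice $\Lambda(\Phi)^*$ is the orthogonal projection of $\mathbb Z^p$ onto $\ker A$. So each sublattice $\Sigma$ has a basis formed by the rows of a matrix $Z$ such that
$$F=\Theta A+Z,\qquad F\text{ is integral},\qquad ZA^\top=0, \tag{a}$$
for some matrices $F$ and $\Theta$. We say that $F$ *represents* $\Sigma$. The product $(\det\Sigma)^2\det(AA^\top)$ is the Gram determinant of the rows of $A$ and $F$, so it is a positive integer. In particular, the minima below are attained. Define
$$\operatorname{val}(\Sigma):=\frac{\det\Sigma}{(2\eta)^{\operatorname{rank}\Sigma}},\qquad\mu(\Phi):=\min_{\Sigma\subseteq\Lambda(\Phi)^*}\operatorname{val}(\Sigma).$$
Then $p^{-d/2}\le\mu(\Phi)\le1$. We show that if (3) fails, then appending a suitable perfect matching at least doubles $\mu$. This can happen only $O(d\log n)$ times, which proves the lemma.

Suppose that (3) fails, and write $\mu:=\mu(\Phi)$. Choose a nonzero sublattice $W$ of $\Lambda(\Phi)^*$, of rank $\ell$ say, that minimizes $\lambda:=(\det W)^{1/\ell}$. Then $\lambda<\eta$.

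**Claim 1.** *If a sublattice $\Sigma$ does not contain $W$, then $\operatorname{val}(\Sigma)\ge2\mu$.*

*Proof of Claim.* Suppose first that $\Sigma$ is a proper sublattice of $\Lambda(\Phi)^*\cap\operatorname{span}\Sigma$. Then it has index at least two in that lattice, and we are done.

Otherwise $i:=\ell-\operatorname{rank}(\Sigma\cap W)$ is positive, and $\Sigma+W$ has rank $\operatorname{rank}\Sigma+i$. Orthogonal projection does not increase volume, so
$$\frac{\det(\Sigma+W)}{\det\Sigma}\le\frac{\det W}{\det(\Sigma\cap W)}\le\lambda^i,$$
where the last inequality holds by the choice of $W$. Hence $\mu\le\operatorname{val}(\Sigma+W)\le\frac12\operatorname{val}(\Sigma)$. $\diamondsuit$

Take $F,\Theta,Z$ as in (a) for the lattice $W$. Define a norm on $\mathbb R^\ell$ by
$$|z|^2:=z^\top(ZZ^\top)^{-1}z=\min\{\|\xi\|_2^2:Z\xi=z\}.$$

**Claim 2.** *Some perfect matching $B$ satisfies $|z-\Theta a_B|>3$ for every $z\in\mathbb Z^\ell$.*

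*Proof of Claim.* With this norm, $\mathbb Z^\ell$ is isometric to $W^*$. Take a primitive vector $z\in\mathbb Z^\ell$. The sublattice of $W$ that it annihilates has rank $\ell-1$ and determinant $|z|\det W$. By the choice of $W$, this determinant is at least $\lambda^{\ell-1}$. So $\lambda|z|\ge1$ for every nonzero $z\in\mathbb Z^\ell$.

Suppose that the claim fails. For each perfect matching $M$, choose $f(M)\in\mathbb Z^\ell$ with $|f(M)-\Theta a_M|\le3$. Since $3\lambda<\frac1{50n}$, Lemma 2.3 applies with the norm $\lambda|\cdot|$, and shows that $f$ is linear.

Every column of $Z$ has $|\cdot|$-length at most $1$. So $f(M_i)$ is within distance $4<1/\lambda$ of the $i$th column of $F$, and must equal it. As $f$ is linear, the rows of $F$ lie in the row space of $A$. Thus $Z=0$, a contradiction. $\diamondsuit$

Let $\Phi'$ be obtained from $\Phi$ by appending $B$.

**Claim 3.** *$\mu(\Phi')\ge2\mu$.*

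*Proof of Claim.* Put $a:=a_B$ and $\beta:=a^\top(AA^\top)^{-1}a\le1$. By (1), $a$ is an integer combination of the columns of $A$, so
$$\text{if a matrix }YA\text{ is integral, then so is }Ya. \tag{b}$$

The zero lattice has value at least $2\mu$ by Claim 1. Let $\Sigma'$ be a nonzero sublattice of $\Lambda(\Phi')^*$, represented by the integral matrix $(F'\mid z)$. Write $F'=\Theta'A+Z'$ with $Z'A^\top=0$, and put $c:=z-\Theta'a$. Let $\Sigma$ be the sublattice of $\Lambda(\Phi)^*$ generated by the rows of $Z'$.

The matrices $(F'\mid z)$ and $(Z'\mid c)$ differ by $\Theta'(A\mid a)$. Taking a Schur complement in the Gram matrix of the rows of $(A\mid a)$ and $(Z'\mid c)$ therefore gives
$$(\det\Sigma')^2=\det\Big(Z'Z'^\top+\frac{cc^\top}{1+\beta}\Big). \tag{c}$$

Suppose first that the rows of $Z'$ are dependent. Since (c) is nonzero, $\operatorname{rank}\Sigma=\operatorname{rank}\Sigma'-1$. After unimodular row operations on $(F'\mid z)$, we may assume that the last row of $Z'$ is zero. The last entry $c_0$ of $c$ is then an integer by (b), and it is nonzero by (c). Hence
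$$(\det\Sigma')^2=\frac{(\det\Sigma)^2c_0^2}{1+\beta}\ge\frac{(\det\Sigma)^2}{2},$$
and so $\operatorname{val}(\Sigma')\ge\operatorname{val}(\Sigma)/(2\sqrt2\,\eta)\ge2\mu$.

Suppose next that the rows of $Z'$ are independent. Then $\Sigma$ and $\Sigma'$ have equal rank, and (c) becomes
$$\operatorname{val}(\Sigma')^2=\operatorname{val}(\Sigma)^2\Big(1+\frac{c^\top(Z'Z'^\top)^{-1}c}{1+\beta}\Big).$$
By Claim 1, we may assume that $W\subseteq\Sigma$, so $Z=UZ'$ for an integral matrix $U$. The matrix $(U\Theta'-\Theta)A=UF'-F$ is integral, so $(U\Theta'-\Theta)a$ is integral by (b). Hence $Uc\in\mathbb Z^\ell-\Theta a$, and Claim 2 gives $|Uc|>3$.

Every solution of $Z'\xi=c$ also solves $Z\xi=Uc$. Therefore $c^\top(Z'Z'^\top)^{-1}c\ge|Uc|^2>9$. It follows that $\operatorname{val}(\Sigma')\ge2\operatorname{val}(\Sigma)\ge2\mu$. $\diamondsuit$

This completes the proof of the lemma. $\square$

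We can now build the reserve.

**Theorem 2.7.** *Let $G$ be a simple matching covered graph with $n$ vertices and $m$ edges. There is a sum $R$ of $O(mn\log^3n)$ perfect matchings such that, for every $x\in L(G)\cap\operatorname{cone}(G)$, the vector $R+x$ is a sum of perfect matchings.*

*Proof.* Take $\Phi=(M_1,\dots,M_p)$ from Lemma 2.6, and write $\Phi\alpha:=\sum_i\alpha_iM_i$. By Carathéodory's theorem, $x=\sum_{i=1}^d\lambda_iN_i$ for some perfect matchings $N_i$ and reals $\lambda_i\ge0$, where $d\le m\le n^2$. Write $N_i=\Phi\alpha^i$ with $\|\alpha^i\|_2\le1$.

Round the $\lambda_i$ independently up or down to integers $\bar\lambda_i\ge0$ with mean $\lambda_i$. Put $\alpha:=\sum_i(\lambda_i-\bar\lambda_i)\alpha^i$. Each entry of $\alpha$ is a sum of $d$ independent variables of mean zero, each confined to an interval of length $1$. By Hoeffding's inequality and a union bound, some outcome satisfies
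$$\|\alpha\|_\infty\le\sqrt{d\log(2p)}=O(n\sqrt{\log n}).$$

The error $x-\sum_i\bar\lambda_iN_i=\Phi\alpha$ lies in $L(G)$, so it equals $\Phi\gamma$ for some $\gamma\in\mathbb Z^p$. As $\Phi$ is integral, $\gamma-\alpha$ lies in the span of $\Lambda(\Phi)$. By Corollary 2.5, we may change $\gamma$ by an element of $\Lambda(\Phi)$ so that $\|\gamma-\alpha\|_\infty=O(n\log^{3/2}n)$.

Thus $\|\gamma\|_\infty\le\rho$ for an integer $\rho=O(n\log^{3/2}n)$ that does not depend on $x$. Let $R:=\rho\sum_iM_i$, a sum of $\rho p=O(mn\log^{5/2}n)$ perfect matchings. Then
$$R+x=\sum_{i=1}^d\bar\lambda_iN_i+\sum_{i=1}^p(\rho+\gamma_i)M_i,$$
and all coefficients are nonnegative integers. $\square$

**Corollary 2.8.** *Theorem 1.2 holds for connected $r$-graphs in which every odd cut of size $r$ is trivial.*

*Proof.* Let $H$ be the underlying simple graph, and let $x$ be the vector of edge multiplicities. Then $x\in\operatorname{cone}(H)$ by Edmonds' theorem, so $H$ is matching covered. Put $h:=\min\{r,n\}$.

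We claim that $hx-M\in\operatorname{cone}(H)$ for every perfect matching $M$ of $H$. This vector is nonnegative and regular of degree $hr-1$. On a nontrivial odd cut we have $x(\delta(U))=r+s$ with $s\ge1$, and
$$|M\cap\delta(U)|-1\le\min\{r+s-1,\,n\}\le hs.$$
So $hx-M$ has value at least $hr-1$ on this cut, which proves the claim.

Take $R$ from Theorem 2.7, a sum of $N$ perfect matchings. Let $j\ge hN$ be even. Then $jx-R$ lies in $\operatorname{cone}(H)$ by the claim, and in $L(H)$ by Theorem 2.1 (2). Hence $jx$ is a sum of perfect matchings of $H$, necessarily $jr$ of them. Finally, distribute the $jx_e$ occurrences of each edge $e$ equally among its $x_e$ parallel copies. $\square$

## 3 Proof of the main theorem

We first remove the extra hypotheses of Corollary 2.8.

*Proof of Theorem 1.2.* We use induction on $n$, noting that the bound on $j$ is nondecreasing in $m$ and $n$. If the graph is disconnected, then each component is an $r$-graph, and we combine the lists for the components term by term.

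Suppose that some nontrivial odd cut has size $r$. Shrinking either side gives an $r$-graph with fewer vertices and at most $m$ adjacent pairs. Take the two lists given by induction. Each matching in them contains exactly one edge of the cut, and each edge of the cut occurs $j$ times in each list. So we can pair up matchings that use the same cut edge, and take their unions.

The remaining case is Corollary 2.8. $\square$

We pass from $T$-joins to perfect matchings by doubling and splitting off, as in [3]. The additional point here is to control the number of adjacent pairs.

**Lemma 3.1.** *Let $G$ be a loopless graph with vertex set $V$, with all degrees even, and with $m$ pairs of adjacent vertices. Let $T\subseteq V$ be nonempty and even, and let $r>0$ be the minimum size of a $T$-cut. There is an $r$-graph $H$ on $T$, with at most $m+2|V|$ adjacent pairs, that has the following property for every $j$. If $H$ has a list of $jr$ perfect matchings using each edge $j$ times, then $G$ has a list of $jr$ $T$-joins using each edge at most $j$ times.*

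*Proof.* To *split* distinct edges $va$ and $vb$ is to delete them and, if $a\ne b$, to add an edge $ab$. This keeps all degrees even. It lowers by two the cuts that separate $v$ from both $a$ and $b$, and it preserves the size of every other cut. A $T$-join of the new graph gives one of the old graph, by replacing the new edge, if used, with the two deleted edges. So it suffices to reach an $r$-graph on $T$, together with isolated vertices, by splitting.

We maintain that all $T$-cuts have size at least $r$. Call a $T$-odd set, and its cut, *minimum* if the cut has size $r$. All cuts are even, so a split is allowed provided that it lowers no minimum cut. Call $v$ *excessive* if it is a terminal of degree more than $r$, or a non-terminal of positive degree.

**Claim 1.** *There is an allowed split at every excessive vertex $v$.*

*Proof of Claim.* Fix a neighbour $a$ of $v$, and let $\mathcal X$ be the family of minimum sets that contain $a$ but not $v$. For $X,Y\in\mathcal X$, the edge $va$ gives
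$$|\delta(X-Y)|+|\delta(Y-X)|\le2r-2.$$
So $X-Y$ and $Y-X$ are not both $T$-odd. Hence $X\cap Y$ and $X\cup Y$ are $T$-odd, and submodularity gives $X\cup Y\in\mathcal X$.

No $X\in\mathcal X$ contains all neighbours of $v$. If it did and $v\in T$, then $|\delta(X)|\ge\deg(v)>r$. If it did and $v\notin T$, then $X\cup\{v\}$ would define a $T$-cut of size less than $r$.

Thus, if $v$ has at least two neighbours, some neighbour $b\ne a$ lies in no member of $\mathcal X$, and we split $va$ and $vb$. If $a$ is the only neighbour, then $\mathcal X$ is empty, and we split two copies of $va$. $\diamondsuit$

We proceed in phases. In a phase, choose an allowed split $va,vb$ at an excessive vertex, and repeat it on parallel copies for as long as they exist and the split is allowed. The number of edges falls in each phase, and the process ends with an $r$-graph on $T$ and isolated non-terminals.

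A phase adds at most one adjacent pair. It remains to show that at most $2|V|$ phases increase the number of adjacent pairs.

Two bipartitions of $V$ *cross* if all four intersections of their sides are nonempty. Let $\nu$ be the largest size of a family of pairwise non-crossing bipartitions that define minimum cuts. Then $\nu\le2|V|$. Minimum cuts stay minimum, so $\nu$ never decreases.

**Claim 2.** *If a phase increases the number of adjacent pairs, then it increases $\nu$.*

*Proof of Claim.* After such a phase, $a\neq b$ and the pairs $va$, $vb$, $ab$ are all adjacent. So the phase ended because a cut that it lowered had become minimum. Let $\mathcal L$ be a family attaining $\nu$ before the phase, and suppose that it still attains $\nu$ afterwards.

Regard cuts as incidence vectors on the pairs that are adjacent after the phase. We show by the usual uncrossing argument that $\mathcal L$ spans every minimum cut. If not, take a minimum cut $\delta(X)$ outside the span that crosses the fewest members of $\mathcal L$. By maximality of $\mathcal L$, it crosses some member $\delta(Y)$.

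After complementing $Y$ if necessary, $X\cap Y$ and $X\cup Y$ are $T$-odd. By submodularity, both are minimum and no edge joins $X-Y$ to $Y-X$. Therefore
$$\delta(X)+\delta(Y)=\delta(X\cap Y)+\delta(X\cup Y).$$
Each cut on the right crosses fewer members of $\mathcal L$ than $\delta(X)$ does, so it lies in the span. This is a contradiction.

The phase changed only the multiplicities of $va$, $vb$ and $ab$, and it preserved the size of every cut in $\mathcal L$. So it preserved the size of every cut that is minimum after the phase. This contradicts the reason the phase ended. $\diamondsuit$

The lemma follows. $\square$

*Proof of Theorem 1.1.* Delete all loops, and then all isolated vertices. As $\tau>0$, no terminal is deleted, and now $|V|\le2|E|$. Replace each edge $e$ by $2w_e$ parallel copies, and apply Lemma 3.1 with $r=2\tau$. The resulting $r$-graph has $t$ vertices and at most $\min\{5|E|,t^2\}$ adjacent pairs.

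Put $j:=k/2$, which is even. If $C\ge20C'$, then Theorem 1.2 applies to this $r$-graph and this $j$. We obtain a list of $jr=k\tau$ $T$-joins that uses each parallel copy at most $j$ times.

From each of them, keep the edges of $G$ of which it contains an odd number of copies. This gives $k\tau$ $T$-joins of $G$ that use each edge $e$ at most $2jw_e=kw_e$ times. Giving each entry of the list weight $\frac1k$ yields a feasible solution to $(D)$ of value $\tau$. It is optimal, because every $T$-join meets every $T$-cut. $\square$

## 4 A conjecture

One factor of $n$ in Theorem 1.2 comes from the tolerance $\frac1{50n}$ in Lemma 2.3. For general matching covered graphs, this tolerance is best possible up to a constant factor. A related phenomenon, namely toric ideals of perfect matching polytopes that need generators of unbounded degree, is exhibited in [18].

For an example, take a cycle $a_1\dots a_s$ with $s\ge3$, two further vertices $u,v$, and vertices $p_1,\dots,p_s$, where $p_i$ is joined to $a_i$, $u$ and $v$. This graph has $n=2s+2$ vertices. Each perfect matching uses exactly one edge $a_ia_{i+1}$ of the cycle. There are two perfect matchings for each $i$: one, $N_i$, contains $up_i$ and $vp_{i+1}$, and the other, $N_i'$, contains $vp_i$ and $up_{i+1}$.

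Looking at the edges $a_ia_{i+1}$ and $up_i$ shows that, up to scaling, the only linear relation among these matchings is $\sum_iN_i=\sum_iN_i'$. So the indicator function of $N_1$ is not linear. It becomes linear after subtracting $\frac1{2s}$ on every $N_i$ and adding $\frac1{2s}$ on every $N_i'$. Hence Lemma 2.3 fails with tolerance $\frac1{n-2}$.

This example has two vertices of large degree. We expect that nothing similar happens in the graphs of Corollary 2.8 when $r$ is fixed.

**Conjecture 4.1.** *For every $r$ there is an $\varepsilon_r>0$ such that Lemma 2.3 holds with $\varepsilon_r$ in place of $\frac1{50n}$ for all connected $r$-graphs in which every odd cut of size $r$ is trivial.*

## References

[1] A. Abdi, G. Cornuéjols, B. Guenin, and L. Tunçel. Dyadic linear programming and extensions. arXiv:2309.04601, 2023.

[2] A. Abdi, G. Cornuéjols, T. Huynh, and D. Lee. Idealness of $k$-wise intersecting families. *Math. Programming, Series B*, 2021.

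[3] A. Abdi, G. Cornuéjols, and Z. Palion. On dyadic fractional packings of $T$-joins. *SIAM J. Discrete Math.*, 36, 2022.

[4] I. Aliev and M. Henk. On feasibility of integer knapsacks. arXiv:0911.4186, 2009.

[5] W. Banaszczyk. Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$. *Discrete Comput. Geom.*, 13:217–231, 1995.

[6] M. H. de Carvalho, C. L. Lucchesi, and U. S. R. Murty. On a conjecture of Lovász concerning bricks. II. Bricks of finite characteristic. *J. Combin. Theory Ser. B*, 85:137–180, 2002.

[7] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards Sect. B*, 69:125–130, 1965.

[8] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Math. Programming*, 5:88–124, 1973.

[9] J. Edmonds, L. Lovász, and W. R. Pulleyblank. Brick decompositions and the matching rank of graphs. *Combinatorica*, 2:247–274, 1982.

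[10] D. R. Grayson. Reduction theory using semistability. *Comment. Math. Helv.*, 59:600–634, 1984.

[11] P. Jiang, Y. Ma, and Y. Shi. Seymour's edge-coloring conjecture for planar $r$-graphs. arXiv:2612.43924.

[12] L. Lovász. Matching structure and the matching lattice. *J. Combin. Theory Ser. B*, 43:187–222, 1987.

[13] L. Lovász and M. D. Plummer. *Matching Theory*. North-Holland, 1986.

[14] S. Norine and R. Thomas. Minimal bricks. *J. Combin. Theory Ser. B*, 96:505–513, 2006.

[15] O. Regev and N. Stephens-Davidowitz. A reverse Minkowski theorem. *Ann. of Math.*, 199:1–49, 2024.

[16] P. D. Seymour. On multi-colourings of cubic graphs, and conjectures of Fulkerson and Tutte. *Proc. London Math. Soc.*, 38:423–460, 1979.

[17] O. Silina. Covering the edges of a graph with perfect matchings. arXiv:2309.10224, 2023.

[18] Kempe equivalence on odd wheels and unbounded generator degrees for toric ideals of matching polytopes. Preprint, arXiv:2612.45005.
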